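# The High-Confidence Minimax Constant for Identifying the Generalized Condorcet Winner in Multi-dueling Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner repeatedly selects $k$ of $m$ arms and observes one winner. With error probability at most $\gamma$, it must find a generalized Condorcet winner (GCW), which is assumed to lead every other arm by at least $h$ in winning probability in each set containing it. For known $h\le h_0<1$, we prove that the minimax expected number of queries is $\bigl(1+O(1/\sqrt{\ln(1/\gamma)})\bigr)H\ln(1/\gamma)$ as $\gamma\to0$, where $H$ is the larger of two explicit terms. The error term is uniform in $m$, $k$ and $h$. For unknown $h\le h_0$ we determine the corresponding constant, uniformly in $m$ and $k$, provided $\ln\ln(1/h)=o(\ln(1/\gamma))$. These results improve the upper bound of Haddenhorst, Bengs and Hüllermeier, and show that their worst-case lower bound does not hold in general. We also find the leading constant for deterministic budgets when $h$ is known and the number of arms is large.

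## 1 Introduction

In a multi-dueling bandit, an action is a set of $k$ arms, and the feedback names one of them. A GCW is an arm that is the most probable winner of every set to which it belongs. Its existence imposes no order on the other arms and no parametric relation between different sets.

Haddenhorst, Bengs and Hüllermeier [8] studied how many queries are needed to find a GCW. Write $L=\ln(1/\gamma)$, and suppose that the most probable winner of every set leads by at least $h$. Their algorithm DKWT, which is not told $h$, succeeds with probability at least $1-\gamma$ within
$$O\Bigl(\frac{m}{kh^2}\ln\frac mk\,\bigl(L+\ln\ln h^{-1}\bigr)\Bigr)$$
queries [8, Theorem 6.2]. They also state a worst-case lower bound of order $mL/(kh^2)$ on the expected number of queries [8, Theorem 5.2].

We determine the worst-case expected sample complexity at high confidence, including its leading constant, for every query size. Let $g$ be the gap promised to the learner, so $g=h$ if $h$ is known and $g=0$ otherwise. For $r\ge2$ put
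$$d_r=\max_{0\le u<1}\Bigl\{\Bigl(\frac{1-h}{r}+h\Bigr)\ln(1+u)+\frac{1-h}{r}\ln(1-u)-\ln(1-gu)\Bigr\}.\tag{1}$$
The maximizer is a root of an explicit polynomial of degree at most two. The constant is
$$\boxed{\,H_g=\max\Bigl\{\frac{m-1}{(k-1)\,d_k},\ \frac1{d_2}\Bigr\}.}\tag{2}$$
Table 1 gives the main bounds. The upper bounds require a gap only in the sets containing the GCW.

**Table 1.** Worst-case expected number of queries, for all $2\le k\le m$, $0<h\le h_0<1$ and $\gamma\le1/e$. The constant $C$ depends only on $h_0$.

| Gap | Lower bound | Upper bound |
|---|---|---|
| known | $H_h\,(L-\ln2.4)$ | $H_h\,(L+C\sqrt L)$ |
| unknown | $H_0\,(L-\ln2.4)$ | $H_0\,\bigl(L+C\sqrt L+C\ln\ln(2e/h)\bigr)$ |

The two terms in (2) come from two kinds of instances. In one, the winning probability is spread over the whole query set. In the other, it is concentrated on two arms. A single instance can mix both kinds across its $\binom mk$ sets. The main work is to show that the learner pays only the *maximum* of the two costs, with a relative error that does not grow with $m$ or $k$.

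Sections 2 and 3 cover earlier work and notation. Section 4 studies $d_r$, and Sections 5 and 6 give the lower and upper bounds. The proofs are in the appendix.

## 2 Related Work

The closest work is [8], whose model we use. The GCW was studied earlier for regret minimization by Agarwal, Johnson and Agarwal [1].

For $k=2$, the problem contains noisy maximum finding [4]. When the arms are totally ordered and all duels have the same known noise level, Zhu et al. [18] obtained the leading constant, which agrees with (2) for large $m$. Assuming only a Condorcet winner, instance-dependent bounds are given in [10, 12, 15]. Wang and Ding [16] give bounds linear in $m$ under gap assumptions. These results concern pairwise queries.

For $m=k$, the task is to find the mode of a distribution. Jain et al. [9] give a stopping rule that is asymptotically optimal for each fixed distribution. As in the general approach of Garivier and Kaufmann [6], the limit $\gamma\to0$ is taken with the instance fixed. Worst-case asymptotic optimality with choice feedback is studied in [5, 17] for a different class of models, in which all sets respect one ranking and the probabilities are separated multiplicatively.

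We use several known ideas. Finding a candidate and then verifying it follows Karnin [10], and our candidate search is a form of median elimination [3]. Mixture martingales go back to Robbins [14]. Saving evidence at record levels is related to the insurance strategies of Dawid et al. [2], and the analysis of our query rule resembles Graham's analysis of list scheduling [7]. The lower bounds use the change of measure of [11]. Our two hard instances appear in [8, Appendix F], one of them as a limit, but we compare them with optimized alternatives.

## 3 The GCW Identification Problem

Let $2\le k\le m$, and let $[m]_k$ be the family of $k$-subsets of $[m]$. An instance is a family $\mathbf P=\{\mathbf P(\cdot|S)\}_{S\in[m]_k}$, where $\mathbf P(\cdot|S)$ is a distribution on $S$. In round $t$ an algorithm $\mathcal A$ chooses $S_t$ and observes a fresh sample $X_t\sim\mathbf P(\cdot|S_t)$. It stops after $T^{\mathcal A}$ queries and returns an arm $D(\mathcal A)$.

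Arm $i$ is a GCW if $\mathbf P(i|S)\ge\mathbf P(j|S)$ whenever $i,j\in S$. We write $PM(X)$ for the instances with property $X$, and use the following properties.

- $\exists\mathrm{GCW}$: a GCW exists.
- $\exists h\mathrm{GCW}$: some arm $i$ has $\mathbf P(i|S)\ge\mathbf P(j|S)+h$ for all $S\ni i$ and $j\in S\setminus\{i\}$.
- $\exists^+\mathrm{GCW}$: $\exists h\mathrm{GCW}$ holds for some $h>0$.
- $\Delta^h$, for $h>0$: in every set, the largest winning probability exceeds all others by at least $h$.
- $\Delta^0$: $\Delta^h$ holds for some $h>0$.

Then
$$PM(\exists\mathrm{GCW}\wedge\Delta^h)\subseteq PM(\exists h\mathrm{GCW}),\qquad PM(\exists\mathrm{GCW}\wedge\Delta^0)\subseteq PM(\exists^+\mathrm{GCW}),$$
and the GCW is unique in these four classes. An algorithm *solves* $\mathcal P^{m,\gamma}_k(X)$ if, on every instance in $PM(X)$, it stops almost surely and returns the GCW with probability at least $1-\gamma$. Our main lower bound holds for the two smaller classes, and our upper bounds hold for the two larger ones.

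Throughout, $h_0\in(0,1)$ is fixed and $L=\ln(1/\gamma)$. The letters $c,C$ denote positive constants that depend only on $h_0$ and may change from line to line. We write $\mathrm{KL}$ for the Kullback–Leibler divergence and $\mathrm{kl}$ for its Bernoulli version.

## 4 The Case of a Single Query Set

Fix $h\in(0,1)$ and $g\in[0,h]$. For $r\ge2$ let
$$a_r=\frac{1-h}r,\qquad b_r=a_r+h,\qquad w_r=a_r+b_r,\qquad p^{(r)}=(b_r,a_r,\dots,a_r)\in\mathbb R^r.$$
Note that $\max\{2/r,h\}\le w_r\le\min\{1,\,2/r+h\}$.

Consider a bet that multiplies one's capital by
$$\frac{1+u\,(\mathbf 1\{X=1\}-\mathbf 1\{X=2\})}{1-gu}.$$
If arm 2 leads arm 1 by at least $g$, this factor has mean at most 1. By (1), $d_r$ is the largest expected logarithm of the factor under $p^{(r)}$. The next lemma shows that $d_r$ is also the divergence from $p^{(r)}$ to a distribution in which arm 2 leads by $g$.

**Lemma 4.1.** *The maximum in (1) is attained only at the root $u_r\in(0,1)$ of*
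$$h+g-(w_r+gh)u-g(1-w_r)u^2=0.\tag{3}$$
*Moreover:*

*(i) $h/w_r\le u_r\le2h/w_r$.*

*(ii) There is a positive probability vector $q=q^{(r)}$ with $q_2=q_1+g$, with $q_l\le q_1$ for $l\ge3$, and with $\mathrm{KL}(p^{(r)},q^{(r)})=d_r$.*

*(iii) If $h\le h_0$, then $c\,u_rh\le d_r\le C\,u_rh$, and $\kappa_r:=(r-1)\ln(1+u_r)-\ln(1-u_r)$ satisfies $\kappa_r\le C(r-1)d_r/h$.*

For $h\le h_0$, parts (i) and (iii) give
$$cG\le H_g\le CG,\qquad\text{where }G:=\frac{m\,w_k}{kh^2}+\frac1{h^2}=\Theta\Bigl(\frac m{k^2h^2}+\frac m{kh}+\frac1{h^2}\Bigr).\tag{4}$$

For $g=0$ we have $d_r=w_r\,\mathrm{kl}(b_r/w_r,1/2)$. For $g=h$ we have $d_2=h\ln\frac{1+h}{1-h}$.

If $r$ is fixed and $u=O(h)$, the expression in (1) equals $(h+g)u-u^2/r+O(h^3)$. Hence $d_r\sim r(h+g)^2/4$ as $h\to0$. For fixed $m$ and $k$, this gives
$$H_h\sim\frac1{h^2}\max\Bigl\{\frac{m-1}{k(k-1)},\frac12\Bigr\},\qquad H_0\sim4H_h.\tag{5}$$
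In this limit, larger queries stop helping exactly when $\binom k2\ge m-1$.

## 5 Lower Bounds on GCW Identification

**Theorem 5.1.** *Let $h\in(0,1)$, $g\in[0,h]$ and $\gamma\in(0,1/2)$. Every solution $\mathcal A$ to $\mathcal P_k^{m,\gamma}(\exists\mathrm{GCW}\wedge\Delta^g)$ satisfies*
$$\sup_{\mathbf P\in PM(\exists\mathrm{GCW}\wedge\Delta^h)}\mathbb E_{\mathbf P}[T^{\mathcal A}]\ \ge\ H_g\,\mathrm{kl}(\gamma,1-\gamma)\ \ge\ H_g\,(L-\ln2.4).$$

**Remark 5.2.** For $g=h$, the worst-case part of [8, Theorem 5.2] asserts the lower bound $\frac{m(1-h^2)}{4kh^2}(L-\ln2.4)$. By (5) and Corollary 6.4 below, this fails whenever $k\ge5$, $m>2k$, and $h,\gamma$ are small enough. Its order is also incorrect in general: for $m=k^2$ and $h\le1/k$, (4) gives $H_h=O(h^{-2})$.

The faulty step is the last inequality of (19) in [8]. There, sampling proportions that depend on the instance are replaced by one vector chosen before the instance. The instance-wise part of that theorem is not affected.

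## 6 Upper Bounds on GCW Identification

In this section $0<h\le h_0$ and $g\in\{0,h\}$. The versions with $g=0$ do not use $h$. Set
$$R_g=0\quad\text{if }g=h,\qquad R_g=2\ln\ln(2e/h)\quad\text{if }g=0.$$

### 6.1 Verifying a Candidate

Fix a candidate $i$, which will belong to every query, and call the other arms *rivals*. For a rival $j$ and $u\in[0,1)$, define
$$W_{j,t}(u)=\begin{cases}\dfrac{1+u(\mathbf 1\{X_t=i\}-\mathbf 1\{X_t=j\})}{1-gu},&j\in S_t,\\[2mm]1,&j\notin S_t.\end{cases}$$
For $0\le s\le t$ let
$$Y_j(u;s,t)=\sum_{s<t'\le t}\ln W_{j,t'}(u),\qquad K_j(s,t)=\int e^{Y_j(u;s,t)}\,\mu(du).$$
If $g=h$, the probability measure $\mu$ is the average of the point masses at $u_2$ and $u_k$. If $g=0$, it has density $1/(u\ln^2(e/u))$ on $(0,1)$.

The *level* of $j$ and its *checkpoints* are
$$\ell_j(t)=\Bigl\lfloor\max_{0\le s\le t}\ln K_j(0,s)\Bigr\rfloor,\qquad\sigma_{j,\ell}=\inf\{t\ge0:\ell_j(t)\ge\ell\}.$$
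Levels start at 0 and never decrease.

> **Algorithm 1: VERIFY$(i,\delta)$**
>
> Let $M$ be the least positive integer with $(M+1)e^{-M}\le\delta$. For $t=1,2,\dots$:
>
> 1. Query $i$ together with the $k-1$ rivals whose pairs $(\ell_j(t-1),j)$ are lexicographically smallest. Refuted rivals remain eligible.
> 2. Permanently mark rival $j$ as *refuted* if, for some $\ell\in\{0,\dots,M\}$, we have $\sigma_{j,\ell}\le t$ and $\ell+\ln K_j(\sigma_{j,\ell},t)\ge M$.
> 3. If all rivals are refuted, accept $i$.

When $i$ is the GCW, the stake $u_k$ earns at least $(k-1)d_k$ per query in expectation, summed over the rivals. An individual rival may nevertheless fall behind. Such a rival then stays in the query set, and the stake $u_2$ earns at least $d_2$ per query against it, starting from its last checkpoint. Thus each of its $M$ levels is paid for at one of the two prices in (2), and no level is paid for twice.

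**Proposition 6.1.** *Let $\mathbf P\in PM(\exists h\mathrm{GCW})$ and $\delta\in(0,1)$.*

*(i) If $i$ is not the GCW, VERIFY$(i,\delta)$ accepts with probability at most $\delta$.*

*(ii) If $i$ is the GCW and $x\ge1$, then with probability at least $1-2e^{-x}$ it accepts within $H_g\bigl(\sqrt{\ln(1/\delta)+2R_g}+C\sqrt x\bigr)^2$ queries.*

### 6.2 Finding a Candidate

> **Algorithm 2: HALVE$(n)$**
>
> 1. Set $V=[m]$. In phases $l=0,1,\dots$, as long as $|V|>k$, form $\lfloor|V|/k\rfloor$ disjoint groups of $k$ arms from $V$. Query each group $\nu_l=\lfloor(l+1)nk/(72m)\rfloor$ times, and remove from $V$ its $\lfloor k/2\rfloor$ arms with the fewest wins.
> 2. Query one $k$-set containing $V$ a total of $\lfloor n/2\rfloor$ times, and return its most frequent winner.
>
> Ties are broken by index.

**Lemma 6.2.** *HALVE$(n)$ makes at most $n$ queries. On any $\mathbf P\in PM(\exists h\mathrm{GCW})$, it fails to return the GCW with probability at most $13\exp(-n/(864G))$.*

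### 6.3 The Complete Algorithm

The parameter $\rho\in(0,1]$ controls the share of queries spent on finding candidates.

> **Algorithm 3: HALVE-AND-VERIFY$(\gamma,\rho)$**
>
> Set $n_0=\lceil G\rceil$ if $g=h$, and $n_0=\lceil m/k\rceil$ if $g=0$. In stages $s=1,2,\dots$:
>
> 1. Set $n_s=2^sn_0$ and $i_s=\mathrm{HALVE}(n_s)$.
> 2. If $s=1$ or $i_s\ne i_{s-1}$, abandon any current verification and start VERIFY$\bigl(i_s,\frac{\gamma}{s(s+1)}\bigr)$.
> 3. Advance the current verification by $\lceil n_s/\rho\rceil$ queries. As soon as it accepts, return $i_s$.

**Theorem 6.3.** *Let $\gamma\in(0,1)$, and let $\mathcal A$ be Algorithm 3. It solves $\mathcal P_k^{m,\gamma}(\exists h\mathrm{GCW})$ if $g=h$, and $\mathcal P_k^{m,\gamma}(\exists^+\mathrm{GCW})$ if $g=0$. In both cases, for $h\le h_0$, $\mathbf P\in PM(\exists h\mathrm{GCW})$ and $x\ge1$,*
$$\mathbb P_{\mathbf P}\Bigl(T^{\mathcal A}>H_g\bigl[(1+5\rho)(L+3R_g)+Cx/\rho\bigr]\Bigr)\le e^{-x}.$$

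Together with Theorem 5.1, this gives our main result.

**Corollary 6.4.** *Let $2\le k\le m$ and $\gamma\le1/e$.*

*(i) Let $h\le h_0$, and let $X$ be either $\exists h\mathrm{GCW}$ or $\exists\mathrm{GCW}\wedge\Delta^h$. With the infimum taken over all solutions to $\mathcal P_k^{m,\gamma}(X)$,*
$$H_h(L-\ln2.4)\ \le\ \inf_{\mathcal A}\sup_{\mathbf P\in PM(X)}\mathbb E_{\mathbf P}[T^{\mathcal A}]\ \le\ H_h(L+C\sqrt L).$$

*(ii) There is a solution $\mathcal A$ to $\mathcal P_k^{m,\gamma}(\exists^+\mathrm{GCW})$ such that, simultaneously for all $h\le h_0$,*
$$\sup_{\mathbf P\in PM(\exists h\mathrm{GCW})}\mathbb E_{\mathbf P}[T^{\mathcal A}]\le H_0\bigl(L+C\sqrt L+C\ln\ln(2e/h)\bigr).$$
*For every solution and every $h$, the left side is at least $H_0(L-\ln2.4)$.*

*(iii) There is a solution to $\mathcal P_k^{m,\gamma}(\exists^+\mathrm{GCW})$ that, for all $h\le h_0$ and $\mathbf P\in PM(\exists h\mathrm{GCW})$, returns the GCW within $CG\,(L+\ln\ln(2e/h))$ queries with probability at least $1-\gamma$.*

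Part (iii) uses the same criterion as [8, Theorem 6.2]. Since $G\le2m/(kh^2)$, it implies the bound of that theorem without the factor $\ln(m/k)$, and on a larger class.

### 6.4 Deterministic Budgets

The constant changes if the number of queries must be bounded almost surely, as in [8, Theorem E.2]. Let $N_{\rm det}$ be the least $n$ such that some solution to $\mathcal P_k^{m,\gamma}(\exists h\mathrm{GCW})$ never makes more than $n$ queries. Put $e_k=\mathrm{kl}(1/k,b_k)$.

**Proposition 6.5.** *For all $h,\gamma\in(0,1)$,*
$$\frac{(m-1)L-m\ln2}{k\,e_k}\ \le\ N_{\rm det}\ \le\ \frac{m\bigl(L+\ln\frac2{1-h}\bigr)}{k\,e_k}+\Bigl\lceil\frac{8\ln(4/\gamma)}{h^2}\Bigr\rceil.$$

For fixed $k$ and $h$, we get $N_{\rm det}\sim mL/(ke_k)$ as $m\to\infty$ and $\gamma\to0$. The ratio of $N_{\rm det}$ to the minimax expected cost then tends to $(k-1)d_k/(ke_k)$, with $g=h$. This ratio tends to 2 as $h\to0$, because $e_k\sim(k-1)h^2/2$.

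## 7 Conclusion

For gaps bounded away from 1, formula (2) is the exact high-confidence constant of worst-case expected GCW identification, for every query size. We have not shown that the term $\sqrt L$ is necessary, or that $\ln\ln(1/h)$ must multiply all of $H_0$. The constant for deterministic budgets with few arms also remains open here. The constants in the lower-order terms were not optimized, and we make no empirical claims.

## A Auxiliary Results

We use Ville's inequality: a nonnegative supermartingale starting at 1 ever reaches $z\ge1$ with probability at most $1/z$. We also need the following two results.

**Lemma A.1** ([11, Lemma 1 and (3)]). *Suppose $\mathbf P(\cdot|S)$ and $\mathbf Q(\cdot|S)$ have the same support for every $S$, and an algorithm stops almost surely under both. Let $T_S$ count its queries of $S$. For every event $\mathcal E$ determined at termination,*
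$$\sum_S\mathbb E_{\mathbf P}[T_S]\,\mathrm{KL}\bigl(\mathbf P(\cdot|S),\mathbf Q(\cdot|S)\bigr)\ge\mathrm{kl}\bigl(\mathbb P_{\mathbf P}(\mathcal E),\mathbb P_{\mathbf Q}(\mathcal E)\bigr).$$
*Also, $\mathrm{kl}(\gamma,1-\gamma)\ge\ln(1/(2.4\gamma))$.*

**Lemma A.2.** *For any adaptive sequence of queries, define $\xi_t\in\mathbb R^m$ by*
$$\xi_t(j)=\sum_{s\le t}\bigl(\mathbf 1\{X_s=j\}-\mathbf P(j|S_s)\bigr),$$
*where $\mathbf P(j|S)=0$ for $j\notin S$. Let $\Xi_t=\max_{s\le t}\|\xi_s\|_2$. Then $\mathbb P(\Xi_t\ge2\sqrt{tx})\le2e^{-x}$ for $t\ge1$ and $x>0$.*

*In particular, if the mode of one set leads by $h$, the most frequent winner in $n$ queries of that set differs from the mode with probability at most $2e^{-nh^2/8}$.*

*Proof.* By [13, Theorem 3.5], a Hilbert-space martingale starting at 0, with increments of norm at most $b$, satisfies $\mathbb P(\max_{s\le t}\|\xi_s\|\ge z)\le2e^{-z^2/(2tb^2)}$. Here $b=\sqrt2$.

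For the last statement, let $i$ be the mode. An error implies $\xi_n(j)-\xi_n(i)\ge nh$ for some $j$, and hence $\|\xi_n\|_2\ge nh/\sqrt2$. ∎

## B Proof of Lemma 4.1

We drop the index $r$. The derivative of the expression in (1) is
$$\frac{h-wu}{1-u^2}+\frac g{1-gu}.$$
Multiplying by $(1-u^2)(1-gu)>0$ gives the left side of (3). This polynomial is strictly decreasing on $[0,1]$, is positive at 0, and equals $(h-w)(1-g)<0$ at 1. The first assertion follows. From now on $u=u_r$.

(i) By (3),
$$u=\frac{h+g}{w+g\,(h+(1-w)u)}.$$
Since $h\le w\le1$, we have $0\le h+(1-w)u\le1$. Therefore
$$\frac hw\le\frac{h+g}{w+g}\le u\le\frac{h+g}w\le\frac{2h}w.$$

(ii) On $[r]$, let $Z=(1,-1,0,\dots,0)$ and $W=(1+uZ)/(1-gu)$. Take expectations under $p^{(r)}$, so that $d=\mathbb E\ln W$. The vanishing of the derivative says
$$\mathbb E\frac Z{1+uZ}=-\frac g{1-gu}.$$
Consequently,
$$\mathbb E\frac1{1+uZ}=1-u\,\mathbb E\frac Z{1+uZ}=\frac1{1-gu}.$$
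Thus $\mathbb E[1/W]=1$ and $\mathbb E[Z/W]=-g$. It follows that $q_l=p^{(r)}_l/W_l$ defines a positive probability vector with $q_2-q_1=g$ and $\mathrm{KL}(p^{(r)},q)=d$.

For $l\ge3$, the inequality $q_l\le q_1$ is equivalent to $au\le h$. This follows from (i) and $w\ge2a$.

(iii) We have $0<W\le z_0:=2/(1-h_0)$. Put $\theta=1/(1+z_0)$. The function
$$z\mapsto\ln z-(1-\theta)(1-1/z)-\theta(z-1)$$
vanishes at 1 and has derivative $\theta(z-1)(z_0-z)/z^2$. It is therefore nonnegative on $(0,z_0]$. Using this, $\mathbb E[1/W]=1$ and $\ln z\le z-1$, we obtain
$$\theta\,(\mathbb EW-1)\le d\le\mathbb EW-1.$$
Since $\mathbb EW-1=u(h+g)/(1-gu)$ lies in $[uh,z_0uh]$, the bounds on $d$ follow.

Finally, $q_2\le1$ gives $1-u\ge a(1-gu)\ge(1-h_0)^2/r$. Hence
$$\kappa_r\le(r-1)u+\frac u{1-u}\le C(r-1)u\le C(r-1)d/h.\qquad∎$$

## C Proof of Theorem 5.1

First let $g>0$. We apply Lemma A.1 with $\mathcal E=\{D(\mathcal A)=1\}$. In each application, $\mathbf P$ has GCW 1 and $\mathbf Q$ has another GCW, so the right side is at least $\mathrm{kl}(\gamma,1-\gamma)$.

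**Part 1: The first term of (2).** In each set $S$, let $\mathbf P$ assign probability $b_k$ to $\min S$ and $a_k$ to each other arm. This instance lies in $PM(\exists\mathrm{GCW}\wedge\Delta^h)$.

For $j\ge2$, obtain $\mathbf Q^j$ by changing only the sets with $j\in S\setminus\{\min S\}$. On such a set use $q^{(k)}$, with its first entry on $\min S$ and its second on $j$. Then $j$ leads by at least $g$ in every set containing it, and $\mathbf Q^j$ satisfies $\Delta^g$. Thus
$$d_k\sum_{S:\,j\in S\setminus\{\min S\}}\mathbb E_{\mathbf P}[T_S]\ge\mathrm{kl}(\gamma,1-\gamma).$$
Summing over $j\ge2$ counts each set $k-1$ times. Hence
$$(k-1)d_k\,\mathbb E_{\mathbf P}[T^{\mathcal A}]\ge(m-1)\,\mathrm{kl}(\gamma,1-\gamma).$$

**Part 2: The second term of (2).** Now let $\mathbf P$ assign $b_2$ to the smallest element of each set, $a_2$ to the second smallest, and 0 to the rest. Again $\mathbf P\in PM(\exists\mathrm{GCW}\wedge\Delta^h)$.

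Obtain $\mathbf Q$ by replacing $(b_2,a_2)$ with $q^{(2)}$ on the sets containing both 1 and 2. Arm 2 is the smallest element of every other set that contains it. So $\mathbf Q$ has GCW 2 and satisfies $\Delta^g$. Lemma A.1 gives $d_2\,\mathbb E_{\mathbf P}[T^{\mathcal A}]\ge\mathrm{kl}(\gamma,1-\gamma)$.

**Part 3: The case $g=0$.** A solution for $g=0$ is a solution for each $g'\in(0,h]$. By (1), replacing $g=0$ with $g'$ changes $d_r$ by at most $-\ln(1-g')$. Letting $g'\to0$ completes the proof. ∎

## D Proof of Proposition 6.1

**Part (i).** Let $j\ne i$ be the GCW. For each $u$, the conditional mean of $W_{j,t}(u)$ given the past is at most 1. So $K_j(0,\cdot)$ is a nonnegative supermartingale starting at 1, and $\mathbb P(\sigma_{j,\ell}<\infty)\le e^{-\ell}$.

Given the history at a finite $\sigma_{j,\ell}$, the process $K_j(\sigma_{j,\ell},\cdot)$ is also such a supermartingale. It reaches $e^{M-\ell}$ with conditional probability at most $e^{-(M-\ell)}$. Summing over $\ell$ shows that $j$ is ever refuted with probability at most $(M+1)e^{-M}\le\delta$.

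**Part (ii).** For the analysis, let the query rule continue after acceptance. Write $H=H_g$ and $R=R_g$, and set
$$\beta=1+\ln\frac2{1-h_0},\qquad\Gamma=\beta+R+2+\ln(M+\beta+R+3),\qquad\Lambda=M+2\Gamma.$$

**Claim 1:** *Let $v\in\{u_2,u_k\}$ and $0\le y\le M+\beta$. If $\ln K_j(s,t)\le y$, then $Y_j(v;s,t)\le y+\Gamma-\beta$.*

*Proof of Claim 1:* We may assume $Y:=Y_j(v;s,t)\ge0$. We first show that
$$\ln K_j(s,t)\ge Y-1-\ln(Y+2)-R.\tag{6}$$
For $g=h$, this follows from $\mu(\{v\})\ge1/2$.

For $g=0$, the function $u\mapsto Y_j(u;s,t)$ is concave and vanishes at 0. With $\varepsilon=1/(Y+2)$, it is therefore at least $(1-\varepsilon)Y\ge Y-1$ on $[(1-\varepsilon)v,v]$. Since $\varepsilon\le1/2$ and $v\ge h$, this interval has $\mu$-measure at least $\varepsilon/\ln^2(2e/h)=\varepsilon e^{-R}$. This proves (6).

From (6) and $\ln(Y+2)\le1+Y/2$ we get $Y+2\le2(y+R+3)$. Substituting this into (6) gives
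$$Y\le y+R+2+\ln(y+R+3)\le y+\Gamma-\beta.\qquad□$$

Now fix $t$, and suppose that some rival $j$ is not refuted by time $t$. Let $\tau$ be the last round up to $t$ in which $j$ was *not* queried, with $\tau=0$ if there is none. Put $\ell=\ell_j(\tau)$. Then $\ell<M$, because a rival is refuted when it reaches level $M$.

**Claim 2:** *Every rival $j'$ satisfies $\ln K_{j'}(0,\tau)\le\ell+\beta$.*

*Proof of Claim 2:* If $j'$ was not queried up to time $\tau$, then $K_{j'}(0,\tau)=1$. Otherwise, let $t'\le\tau$ be the last such round in which it was queried. Let $\lambda(s)$ be the $(k-1)$-st smallest level at time $s$. This is nondecreasing in $s$. Since $j'\in S_{t'}$ and $j\notin S_\tau$,
$$\ell_{j'}(t'-1)\le\lambda(t'-1)\le\lambda(\tau-1)\le\ell_j(\tau-1)=\ell.$$
Thus $\ln K_{j'}(0,t'-1)<\ell+1$. Round $t'$ multiplies $K_{j'}$ by at most $2/(1-h_0)$, and the later rounds up to $\tau$ leave it unchanged. □

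**Claim 3:** *We have $\ln K_j(\tau,t)<M-\ell$.*

*Proof of Claim 3:* The level of $j$ equals $\ell$ from time $\sigma_{j,\ell}$ through time $\tau$. A queried rival whose level does not change is queried again in the next round, because no other level decreases. So if $j$ were queried in some round in $(\sigma_{j,\ell},\tau]$, it would be queried in round $\tau$, a contradiction.

It follows that $K_j(\tau,t)=K_j(\sigma_{j,\ell},t)$. The claim holds because $j$ is not refuted. □

Applying Claim 1 to Claims 2 and 3 gives
$$\frac{\sum_{j'\ne i}Y_{j'}(u_k;0,\tau)}{(k-1)d_k}+\frac{Y_j(u_2;\tau,t)}{d_2}\ \le\ \frac{(m-1)(\ell+\Gamma)}{(k-1)d_k}+\frac{M-\ell+\Gamma}{d_2}\ \le\ H\Lambda.\tag{7}$$

**Claim 4:** *The left side of (7) is at least $t-C\,\Xi_t/h$, with $\Xi_t$ as in Lemma A.2.*

*Proof of Claim 4:* All estimates here are pathwise, so it does not matter that $\tau$ is not a stopping time.

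In each round, either $i$ or exactly one of the $k-1$ queried rivals wins. Using $1-b_k=(k-1)a_k$, we obtain the identity
$$\sum_{j'\ne i}\ln W_{j',s}(u_k)=(k-1)d_k+\kappa_k\bigl(\mathbf 1\{X_s=i\}-b_k\bigr).$$
The gap assumption gives $1\le k\,\mathbf P(i|S_s)-(k-1)h$, that is, $\mathbf P(i|S_s)\ge b_k$. Summing over $s\le\tau$ yields
$$\sum_{j'\ne i}Y_{j'}(u_k;0,\tau)\ge(k-1)d_k\,\tau-\kappa_k\Xi_t.\tag{8}$$

For $\tau<s\le t$, both $i$ and $j$ are queried. Write $p_i,p_j$ for their winning probabilities in $S_s$. Then
$$p_i\ln(1+u_2)+p_j\ln(1-u_2)=\frac{p_i+p_j}2\ln(1-u_2^2)+\frac{p_i-p_j}2\ln\frac{1+u_2}{1-u_2}.$$
Since $p_i+p_j\le1$ and $p_i-p_j\ge h$, this is at least its value at $(p_i,p_j)=(b_2,a_2)$, which is $d_2+\ln(1-gu_2)$. Therefore
$$\begin{aligned}Y_j(u_2;\tau,t)&\ge d_2(t-\tau)+\bigl(\xi_t(i)-\xi_\tau(i)\bigr)\ln(1+u_2)+\bigl(\xi_t(j)-\xi_\tau(j)\bigr)\ln(1-u_2)\\&\ge d_2(t-\tau)-2\kappa_2\Xi_t.\end{aligned}\tag{9}$$
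The claim follows from (8), (9) and Lemma 4.1(iii). □

We have shown that if VERIFY has not accepted by time $t$, then $t\le H\Lambda+C\,\Xi_t/h$. By (4), $1/h\le C\sqrt H$. So for each fixed $t$, Lemma A.2 shows that, outside an event of probability at most $2e^{-x}$, non-acceptance implies
$$t\le H\Lambda+C_1\sqrt{Htx},$$
where $C_1$ depends only on $h_0$. This inequality forces $t\le H(\sqrt\Lambda+C_1\sqrt x)^2$. Choosing $t$ as the first integer above that value, we conclude that VERIFY accepts within
$$H(\sqrt\Lambda+C_1\sqrt x)^2+1\tag{10}$$
queries with probability at least $1-2e^{-x}$.

It remains to bound $\Lambda$. Put $y=\ln(1/\delta)+2R$. The minimality of $M$ gives $M\le\ln(1/\delta)+1+\ln M$, and hence $M\le2y+2$. Thus $\Lambda\le y+C\ln(2+y)$, which implies $\sqrt\Lambda\le\sqrt y+C$. Since $x\ge1$ and $H\ge c$, (10) is at most $H(\sqrt y+C\sqrt x)^2$. ∎

## E Remaining Proofs for Section 6

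**Proof of Lemma 6.2.** A phase removes $\lfloor|V|/k\rfloor\lfloor k/2\rfloor\ge|V|/6$ arms. So Step 1 uses at most
$$\sum_{l\ge0}\Bigl(\frac56\Bigr)^l\frac mk\cdot\frac{(l+1)nk}{72m}=\frac n2$$
queries, and the total is at most $n$.

Condition on the past, and suppose that the GCW $i$ belongs to a group in phase $l$. Let $p_j$ and $N_j$ be the winning probabilities and win counts in that group. Call $j\ne i$ *light* if $p_j\le4/k$. For a light arm, the Chernoff bound gives
$$\mathbb P(N_j\ge N_i)\le\inf_{z\ge1}\mathbb E\,z^{N_j-N_i}=\bigl(1-(\sqrt{p_i}-\sqrt{p_j})^2\bigr)^{\nu_l}\le e^{-\nu_lh^2/(12w_k)}.$$
Here we used $\sqrt{p_i}-\sqrt{p_j}\ge h/(2\sqrt{p_j+h})$ and $p_j+h\le3w_k$.

If $i$ is removed, at least $k/2$ other arms have $N_j\ge N_i$. Fewer than $k/4$ arms have probability above $4/k$, so at least $k/4$ of these arms are light. Put $\zeta=n/(864G)$. By Markov's inequality and $h^2\le w_k$, arm $i$ is removed in phase $l$ with probability at most
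$$4e^{-\nu_lh^2/(12w_k)}\le5e^{-(l+1)\zeta}.$$
For $\zeta\ge1$, these probabilities sum to at most $10e^{-\zeta}$. If $i$ survives, Lemma A.2 bounds the error in Step 2 by $2e^{-\lfloor n/2\rfloor h^2/8}\le3e^{-\zeta}$. For $\zeta<1$, the assertion is trivial. ∎

**Proof of Theorem 6.3.** By Proposition 6.1(i), a wrong arm is returned with probability at most $\sum_s\gamma/(s(s+1))=\gamma$. Almost sure termination will follow from the tail bound. For $g=0$, this covers all of $PM(\exists^+\mathrm{GCW})$, since each such instance satisfies $\exists h\mathrm{GCW}$ for some $h\le h_0$.

Give every potential subroutine call its own independent samples. Then all $i_s$ are defined, even if the algorithm stops earlier. Fix $x\ge1$, and let $s_*$ be the first stage with $n_{s_*}\ge864G(x+4)$. By Lemma 6.2, the event
$$\mathcal E=\{i_s\text{ is the GCW for all }s\ge s_*\}$$
fails with probability at most $\sum_{l\ge0}13e^{-2^l(x+4)}\le e^{-x}/2$.

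Since $G\ge m/k\ge1$, we have $n_0\le2G$, and therefore $n_{s_*}\le CGx$. If $g=h$, this gives $s_*\le\log_2(Cx)$. If $g=0$, it gives $s_*\le\log_2(Cx/h^2)$, because $G\le2m/(kh^2)$. In both cases,
$$\ln\bigl(s_*(s_*+1)\bigr)\le R_g+Cx.\tag{11}$$

Condition on a sequence $(i_s)$ in $\mathcal E$. The last verification prescribed by this sequence starts in a stage at most $s_*$, and its candidate is the GCW. Let $T'$ be the number of queries it needs to accept. Apply Proposition 6.1(ii) with $x+\ln4$ in place of $x$, and use (11). With conditional probability at least $1-e^{-x}/2$,
$$T'\le H_g\bigl(\sqrt{L+3R_g}+C\sqrt x\bigr)^2\le H_g\bigl[(1+\rho)(L+3R_g)+Cx/\rho\bigr].\tag{12}$$

The stages before $s_*$ use at most $3n_{s_*}/\rho$ queries, and HALVE uses at most $n_{s_*}$ queries in stage $s_*$. For $s\ge s_*$, stage $s+1$ is reached only after $\lceil n_s/\rho\rceil$ queries of the last verification in stage $s$. Its call of HALVE costs at most $2n_s$. So all later calls of HALVE together cost at most $2\rho T'$. Hence, on $\mathcal E$,
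$$T^{\mathcal A}\le(1+2\rho)T'+4n_{s_*}/\rho.$$
The result follows from (12), (4) and $(1+2\rho)(1+\rho)\le1+5\rho$. ∎

**Proof of Corollary 6.4.** Integrating the tail bound of Theorem 6.3 gives
$$\mathbb E_{\mathbf P}[T^{\mathcal A}]\le H_g\bigl[(1+5\rho)(L+3R_g)+C/\rho\bigr].$$
The choice $\rho=L^{-1/2}$ gives the upper bounds in (i) and (ii). The lower bounds follow from Theorem 5.1 and the inclusions in Section 3.

For (iii), run Algorithm 3 with $g=0$, error parameter $\gamma/2$ and $\rho=1$. Then take $x=\ln(2/\gamma)$ and use (4). ∎

**Proof of Proposition 6.5.** For the upper bound, give every arm an initial score of 0. While at least $k$ arms have score below $\ln(2/\gamma)$, query $k$ of them. Add $-\ln(kb_k)$ to the winner's score and $-\ln(1-h)$ to each of the other $k-1$ scores.

Every query raises the total score by exactly $ke_k$, and no score exceeds $L+\ln\frac2{1-h}$. So the number of these queries is at most the first term of the upper bound.

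If the GCW is queried and has winning probability $p$, the exponential of its score is multiplied by a factor with mean
$$\frac p{kb_k}+\frac{1-p}{1-h}.$$
This equals 1 at $p=b_k$ and decreases in $p$. Since $p\ge b_k$, Ville's inequality shows that the score of the GCW reaches $\ln(2/\gamma)$ with probability at most $\gamma/2$.

Finally, take a $k$-set containing all arms whose scores remain below $\ln(2/\gamma)$. Query it $\lceil8h^{-2}\ln(4/\gamma)\rceil$ times and return the most frequent winner. By Lemma A.2, this adds at most $\gamma/2$ to the error probability.

For the lower bound, consider a solution with budget $n$. Let $\mathbf U$ be uniform on every set. Let $\mathbf Q^j$ assign $b_k$ to $j$ and $a_k$ to the other arms on sets containing $j$, and let it be uniform elsewhere. Then $\mathbf Q^j\in PM(\exists h\mathrm{GCW})$ has GCW $j$.

Let $T_j$ count the queries containing $j$, and put $\pi_j=\mathbb P_{\mathbf U}(D(\mathcal A)=j)$. Lemma A.1 gives
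$$e_k\,\mathbb E_{\mathbf U}[T_j]\ge\mathrm{kl}\bigl(\pi_j,\mathbb P_{\mathbf Q^j}(D(\mathcal A)=j)\bigr)\ge(1-\pi_j)L-\ln2.$$
Summing over $j$ and using $\sum_jT_j\le kn$ yields $kne_k\ge(m-1)L-m\ln2$. ∎
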